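# FIRST-PRICE THROTTLING EQUILIBRIA TO DOUBLY EXPONENTIAL PRECISION VIA HYBRID INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best previous algorithm for a δ-approximate first-price throttling equilibrium uses a number of arithmetic operations polynomial in $\log(1/\delta)$, and it controls only the residual. We give a deterministic algorithm whose operation count is polynomial in $\log\log(1/\delta)$ for every rational market, with arbitrary ties. Its bit complexity is nearly linear in $\log(1/\delta)$. Combined with a sharp error bound, it also approximates the participation probabilities themselves in polynomially many arithmetic operations. Finally, we classify the exact problem: comparing an equilibrium probability with a rational number, and even approximating it within $1/3$, are both polynomial-time equivalent to PosSLP.

## 1 INTRODUCTION

Under *throttling*, a platform enforces advertiser $i$'s budget by admitting her to each auction with some probability $\theta_i$. At equilibrium nobody overspends in expectation, and an advertiser is held back only if her budget binds. First-price markets have exactly one equilibrium $\theta^\star$, which may be irrational.

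Chen et al. (2021) reached residual accuracy $\delta$ in time polynomial in $1/\delta$ and left exact computation open. Anonymous (2026) introduced positive-tree continuation, which reaches residual $2^{-p}$ in $\mathrm{poly}(N,p)$ time on inputs of length $N$. On a fixed market, its bound on arithmetic operations grows as $p^4$. We reduce this to $\log^3 p$. An exponential saving is what locating the equilibrium requires: with $n$ bidders, residual $2^{-2^{n-1}}$ can leave a coordinate wrong by $1/(2n)$ (Proposition 4.2).

**The Precision Obstacle.** Continuation takes short steps in log-odds, because the Jacobian is stable only over such steps. Reaching probability $1-2^{-p}$ then takes $\Omega(p)$ steps. We instead write the market as a sum of two-variable bilinear maps and give each variable a small grid. A map is kept exact where both of its cells are short, and is interpolated linearly elsewhere. Newton's method crosses any piece of this *hybrid* system with quadratic convergence, however long the piece is. If the hybrid solution is inaccurate, one of its *long* cells contains the corresponding coordinate of the true solution. Bisecting these cells therefore succeeds after few rounds.

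**Main Theorem.** Let $d$ be the number of bidders plus the number of positive bids. An *arithmetic operation* is an exact addition, subtraction, multiplication, division, or comparison of rationals.

**Theorem 1.1 (Doubly Exponential Precision).** *Given a rational first-price market of encoding length $N$ with $n$ bidders, and an integer $p\ge1$, a deterministic algorithm achieves the following.*

*(a) It outputs a rational $2^{-p}$-approximate throttling equilibrium using $O(d^6\log^3(N+p))$ arithmetic operations. With intermediate rounding, it uses $p\cdot\mathrm{poly}(N,\log p)$ bit operations.*

*(b) Using $O(d^6(n+\log(N+p))^3)$ arithmetic operations, it outputs such a vector $\theta$ that also satisfies $\|\theta-\theta^\star\|_\infty\le2^{-p}$.*

No assumption is made on ties or conditioning. Part (a) implies the main theorem of Anonymous (2026), and its bit complexity is optimal in $p$ up to logarithmic factors (Section 4). In part (b), the numbers being operated on may be exponentially long.

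**Further Results.** Theorem 4.1 determines the exact exponent relating residual error to coordinate error. It yields coordinate accuracy in polynomial *bit* complexity when ties follow one common order or involve $O(\log N)$ bidders. Theorem 5.1 shows that this extends to all markets if and only if PosSLP is in P. Thus part (b) cannot hold with polynomially many bit operations unless that open problem is resolved positively.

### 1.1 Related Work

**Throttling Equilibria.** The closest work is Anonymous (2026). We take from it the view of the payment Jacobian as a directed Laplacian, and the practice of tracking residual drift across restarts. It gives a posteriori coordinate certificates and a family with coordinate error $\delta^{1/n}$; we show that the worst case is $\delta^{1/2^{n-1}}$. For second-price throttling, exact computation is FIXP-complete (Huang et al., 2026; Shimizu, 2026).

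**Refinement Methods.** Fan & Kim (2026) solve ARRIVAL using monotone continuation in a piecewise-affine hybrid system. Chen & Daskalakis (2026) compute fixed points of $\ell_1$-contractions. Their Lemma 2.3 shows that the bounding box of an inaccurate expected fixed point contains the true fixed point in some coordinate. Our outer loop rests on the same principle, and Lemma 3.2 is a variant of that lemma. Their operation bound is polynomial in the number of accuracy bits. Our variant forces the correct coordinate to lie in a *long* cell, so bisection stops at log-odds width $\Theta(1/d)$ and Newton's method supplies the remaining digits. The interpolants come from the envelopes of McCormick (1976), whose adaptive refinement is standard in global optimization (Nagarajan et al., 2019).

**Exact Numerical Computation.** PosSLP asks whether a straight-line program over $\{+,-,\times\}$, started from $1$, outputs a positive integer. It captures polynomial time with unit-cost rational arithmetic (Allender et al., 2009). Etessami et al. (2012) combine Newton's method with separation bounds to reduce questions about branching processes to it, and our upper bound follows this pattern. Our hardness proof uses the conversion to monotone circuits with squaring of Tarasov & Vyalyi (2008). It also uses the idea of amplifying a doubly exponentially small gap, as Etessami & Yannakakis (2009) do for recursive Markov chains.

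## 2 PRELIMINARIES

A market has $n$ bidders, $m\ge1$ goods, rational budgets $B_i>0$, and rational bids $b_{ij}\ge0$. Good $j$ ranks the bidders by a strict order $\succ_j$ in which higher bids come first. With independent participation, bidder $i$ pays in expectation

$$P_i(\theta)=\theta_i\,c_i(\theta),\qquad c_i(\theta)=\sum_j b_{ij}\prod_{k\succ_j i}(1-\theta_k).\tag{1}$$

An *equilibrium* is a vector in $[0,1]^n$ with $P_i\le B_i$ and $(1-\theta_i)(B_i-P_i)=0$ for all $i$. Equivalently,

$$\theta_i=B_i/\max\{B_i,c_i(\theta)\}\quad\text{for all }i.\tag{2}$$

There is a unique equilibrium $\theta^\star$, and every $\theta$ with $P(\theta)\le B$ satisfies $\theta\le\theta^\star$ (Chen et al., 2021; Anonymous, 2026, Theorem 4.1).

**Definition 2.1 (Approximate Equilibrium; Chen et al., 2021).** A vector $\theta\in[0,1]^n$ is a *δ-approximate equilibrium* if, for all $i$,

$$P_i(\theta)\le B_i,\qquad \theta_i<1-\delta\ \Longrightarrow\ P_i(\theta)\ge(1-\delta)B_i.\tag{3}$$

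We rescale so that all bids and budgets together sum to one. Let $E$ be the set of pairs $e=(i,j)$ with $b_{ij}>0$, and write $b_e=b_{ij}$ and $i(e)=i$. The next and previous positive bids on the same good are $e^+$ and $e^-$. If $e$ is last, set $b_{e^+}=0$.

Let $\sigma$ be the smallest of the budgets and the nonzero differences $b_e-b_{e^+}$. Then every $b_e\ge\sigma$, and $\log(1/\sigma)=O(N)$. Also $d=n+|E|=O(N)$.

## 3 HYBRID INTERPOLATION

Fix $\delta=2^{-p}$. We lift the market to a bilinear system, interpolate it on a grid, solve the interpolant, and refine the grid.

### 3.1 A Bilinear Lifting

Let $V=[n]\cup E$, with unit vectors $u_v\in\mathbb R^V$, and put $u_0=0$. A *transfer from $k$* is a vector

$$\sum_{l\in(V\cup\{0\})\setminus\{k\}}w_l(u_k-u_l)$$

with *weights* $w_l\ge0$. Its coordinate sum over a set $S\subseteq V$ is nonnegative if $k\in S$ and nonpositive otherwise.

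The variable $x_i$ represents $\theta_i$. The variable $x_e$ represents the probability that the good is sold before bid $e$ is reached. For $e\in E$ and $i=i(e)$, define the *gate*

$$G^e(x)=b_ex_e\,u_e+b_ex_i(1-x_e)\,u_i-b_{e^+}(x_e+x_i-x_ex_i)\,u_{e^+}.$$

Its partial derivatives are

$$\begin{aligned}
\partial_eG^e&=b_ex_i(u_e-u_i)+(1-x_i)\big[b_{e^+}(u_e-u_{e^+})+(b_e-b_{e^+})u_e\big],\\
\partial_iG^e&=(1-x_e)\big[b_{e^+}(u_i-u_{e^+})+(b_e-b_{e^+})u_i\big].
\end{aligned}\tag{4}$$

On $[0,1]^V$ these are transfers from $e$ and from $i$. With a subscript $S$ denoting the coordinate sum over $S$, it follows that

$$G^e_S\text{ is nondecreasing in }x_k\text{ for }k\in S,\text{ and nonincreasing for }k\notin S.\tag{5}$$

Set $\mu=\delta\sigma/(10nm)$ and $B_i'=(1-\delta/2)B_i$, and define

$$H(x)=\sum_eG^e(x)-\sum_iB_i'u_i,\qquad F(x)=H(x)+\mu(x-2\cdot\mathbf 1).$$

The term $\mu x$ makes the Jacobian invertible. The operation count will depend on $\mu$ only through $\log\log(1/\mu)$.

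Let $h=1/(100d)$, and let $M$ be the least power of two with $(1+h)^{-M}\le\mu$. The available grid points are

$$\gamma_a=\frac{(1+h)^a}{1+(1+h)^a},\qquad a=-M,\dots,M.$$

Put $\varepsilon=\gamma_{-M}\le\mu$, so that $\gamma_M=1-\varepsilon$, and let $\Omega=[\varepsilon,1-\varepsilon]^V$. Since $M=O(d(N+p))$,

$$\lambda:=\log_2(2M)=O(\log(N+p)).$$

Repeated squaring computes any $\gamma_a$ in $O(\lambda)$ operations.

Call $x\in\Omega$ a *ξ-solution* of a map $\Phi:\Omega\to\mathbb R^V$ if $\Phi_v(x)\le\xi$ for all $v$, and $\Phi_v(x)\ge-\xi$ whenever $x_v<1-\varepsilon$.

**Lemma 3.1 (Lifting).** *$F$ has a $0$-solution $x^\circ$. If $x\in\Omega$ and $\|x-x^\circ\|_1\le\mu$, then $\theta=(x_i)_{i\in[n]}$ is a δ-approximate equilibrium.*

*Proof.* Every coordinate of $\sum_eG^e(\varepsilon\mathbf 1)$ is at most $\varepsilon\le\mu$, so $F(\varepsilon\mathbf 1)\le0$. Let $x^\circ$ maximize $\sum_vx_v$ on the compact set $\{x\in\Omega:F(x)\le0\}$. If $x_v^\circ<1-\varepsilon$ and $F_v(x^\circ)<0$, then by (5) a small increase of $x_v^\circ$ stays in this set. Hence $x^\circ$ is a $0$-solution. In particular, $H_v(x^\circ)\le2\mu$ for all $v$, and $H_v(x^\circ)\ge0$ when $x_v^\circ<1-\varepsilon$.

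For $e\in E$ we have $H_e=b_e(x_e-\varphi_e)$. Here $\varphi_e=0$ if $e$ is first on its good, and otherwise $\varphi_e=x_{e^-}+x_{i(e^-)}(1-x_{e^-})\le1$. So $x_e^\circ=1-\varepsilon$ implies $H_e(x^\circ)\ge-\mu$, and in all cases $|H_e(x^\circ)|\le2\mu$.

Let $s_e$ be the true probability of a sale before $e$ when bidders participate with probabilities $x_i^\circ$. These probabilities satisfy the recursion $x_e=\varphi_e$ exactly. Since $b_e\le b_{e^-}$, induction along each good gives

$$b_e|x_e^\circ-s_e|\le2\mu+b_{e^-}|x^\circ_{e^-}-s_{e^-}|\le2n\mu,$$

where the term in $e^-$ is absent for a first bid. Each $P_i$ is $1$-Lipschitz in $\ell_1$, so

$$|P_i(\theta)-B_i'-H_i(x^\circ)|\le2nm\mu+\mu\le3nm\mu.$$

Thus $P_i(\theta)\le B_i'+5nm\mu\le B_i$. If $\theta_i<1-\delta$, then $x_i^\circ<1-\varepsilon$, and so $P_i(\theta)\ge B_i'-3nm\mu\ge(1-\delta)B_i$. □

We fix this $x^\circ$ for the rest of the section.

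### 3.2 Localization in a Coarse Cell

A *grid* divides $[\varepsilon,1-\varepsilon]$, separately for each $v\in V$, into closed *cells* $[\gamma_a,\gamma_b]$. A cell is *fine* if $b=a+1$ and *coarse* otherwise. Each gate depends on two variables, so the grid divides its domain into rectangles. Define $\widetilde G^e$ on each rectangle as follows.

- If both sides are fine, then $\widetilde G^e=G^e$.
- Otherwise, cut the rectangle along its *antidiagonal*, which joins the upper-left and lower-right corners. On each triangle, $\widetilde G^e$ is the affine map agreeing with $G^e$ at the three vertices.

Because $G^e$ is affine along every side of a rectangle, $\widetilde G^e=G^e$ there. Hence $\widetilde G^e$ is continuous. On a triangle, its partial derivatives equal those of $G^e$ at the right-angle vertex, so they are again transfers. Barycentric coordinates give a random vertex $X$ of the triangle with

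$$\mathbb EX=(x_e,x_{i(e)}),\qquad \widetilde G^e(x)=\mathbb E\,G^e(X).\tag{6}$$

The *hybrid map* $\widetilde F$ is $F$ with each $G^e$ replaced by $\widetilde G^e$.

**Lemma 3.2 (Localization).** *Let $x$ be a ξ-solution of $\widetilde F$, and let $I_v$ be a cell containing $x_v$ for each $v$. If $x_v^\circ\notin I_v$ for every coarse $I_v$, then $\|x-x^\circ\|_1\le d\xi/\mu$.*

*Proof.* Let $S=\{v:x_v<x_v^\circ\}$. We claim that $\widetilde G^e_S(x)\le G^e_S(x^\circ)$ for every gate. If both of its cells are fine, this follows from (5).

Otherwise, call its variables $k$ and $l$, with $I_k$ coarse. By hypothesis, $x_k^\circ$ lies above all of $I_k$ if $k\in S$, and below all of $I_k$ if $k\notin S$. By (5) and (6),

$$\widetilde G^e_S(x)=\mathbb E\,G^e_S(X_k,X_l)\le\mathbb E\,G^e_S(x_k^\circ,X_l)=G^e_S(x_k^\circ,x_l)\le G^e_S(x_k^\circ,x_l^\circ).$$

The middle equality holds because the gate is affine in $x_l$. No hypothesis on $I_l$ is needed, and this is the purpose of having only two variables per gate.

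For $v\in S$ we have $x_v<1-\varepsilon$, so $\widetilde F_v(x)\ge-\xi$, while $F_v(x^\circ)\le0$. Summing the claim over gates gives

$$\mu\sum_{v\in S}(x_v^\circ-x_v)\le F_S(x^\circ)-\widetilde F_S(x)\le|S|\xi.$$

For $T=\{v:x_v>x_v^\circ\}$, the same argument gives $\widetilde G^e_T(x)\ge G^e_T(x^\circ)$. For $v\in T$ we have $F_v(x^\circ)=0$ and $\widetilde F_v(x)\le\xi$. Therefore $\mu\sum_{v\in T}(x_v-x_v^\circ)\le|T|\xi$. Adding the two bounds proves the lemma. □

### 3.3 Solving the Hybrid System

At $x\in\Omega$, let $A=\{v:x_v<1-\varepsilon\}$. The *current cell* of $v\in A$ is the cell $[a_v,a_v']$ with $a_v\le x_v<a_v'$. For $v\notin A$ it is the last cell. We restrict increments $z\in\mathbb R^A$, extended by zero outside $A$, by two kinds of *walls*:

- $x_v+z_v\le a_v'$ for each $v\in A$;
- $x+z$ stays on or below the antidiagonal of each triangulated current rectangle in which $x$ is strictly below it.

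Each wall can be written as $\ell\cdot z\le1$ with $\ell\ge0$ and $\ell\ne0$. Let $Z$ be the polytope of all $z\ge0$ that respect the walls. A point on or above an antidiagonal stays so when it increases. Thus every gate remains in a single piece on $x+Z$, and

$$f(z)=\big(\widetilde F_v(x+z)-\widetilde F_v(x)\big)_{v\in A}$$

is a polynomial map of degree at most two on $Z$.

**Lemma 3.3 (Crossing One Piece).** *Given $r\in\mathbb R^A$ with $r>0$, and $0<\zeta\le1/4$, one can compute $z\in Z$ and $t\in[0,1]$ such that $\|f(z)-tr\|_\infty\le\zeta$, and either $t=1$ or some wall is exactly tight at $z$. This takes $O(d^3\log\log(1/\zeta))$ arithmetic operations.*

Appendix A gives the proof. The Jacobian's weights are constant on triangles and vary by a factor of at most $1+h$ on fine rectangles. This relative stability makes Newton's method converge quadratically from $z=0$, whatever the condition number.

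**Lemma 3.4 (Sweep).** *If each coordinate has at most $K$ cells and $0<\xi\le1$, a ξ-solution of $\widetilde F$ can be computed with at most $3dK+1$ calls to Lemma 3.3, each with $\zeta=\xi/(9dK+3)$.*

*Proof.* Start at $x=\varepsilon\mathbf 1$, where $\widetilde F=F\le0$. While $A\ne\varnothing$, apply Lemma 3.3 with $r_v=\max\{\zeta,-\widetilde F_v(x)\}$, replace $x$ by $x+z$, and stop if $t=1$.

The point $x$ never decreases, and each call with $t<1$ reaches a wall. Walls of the first kind are reached at most $dK$ times. Each gate has fewer than $2K$ current rectangles during the sweep, and it reaches the antidiagonal of each at most once. This bounds the number of calls.

For $v\in A$, a call changes $\widetilde F_v$ by at most $tr_v+\zeta$, so it raises $\max\{\widetilde F_v,0\}$ by at most $2\zeta$. For $v\notin A$, the value $\widetilde F_v$ cannot rise, because the derivatives are transfers. Hence $\widetilde F\le\xi\mathbf 1$ throughout. At termination, either $A$ is empty or the last call had $t=1$. In the second case, $\widetilde F_v\ge-\zeta$ for all $v\in A$. □

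### 3.4 Refinement and Running Time

To *bisect* a coarse cell $[\gamma_a,\gamma_b]$ is to insert the point $\gamma_{(a+b)/2}$. This index is an integer because $2M$ is a power of two.

> **Algorithm 1** Hybrid interpolation
>
> 1. Give every coordinate the single cell $[\gamma_{-M},\gamma_M]$.
> 2. Compute a $(\mu^2/d)$-solution $x$ of $\widetilde F$ by Lemma 3.4.
> 3. If $\theta=(x_i)_{i\in[n]}$ satisfies (3), return $\theta$.
> 4. Bisect every coarse current cell of $x$, and go to step 2.

*Proof of Theorem 1.1(a).* Any returned vector is correct. Suppose a round fails the test in step 3. Lemma 3.1 gives $\|x-x^\circ\|_1>\mu$. By Lemma 3.2, some coarse current cell $I_v$ contains $x_v^\circ$, and step 4 bisects it.

For each $v$, the bisection tree has $\lambda$ levels of coarse cells, and at most two cells per level contain $x_v^\circ$. No cell is bisected twice. Hence at most $2d\lambda$ rounds fail. A round adds at most one cell per coordinate, so $K\le2d\lambda+1$ throughout.

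Each of the $O(d\lambda)$ rounds therefore makes $O(d^2\lambda)$ calls to Lemma 3.3, with $\log(1/\zeta)=O(N+p)$. These calls dominate the cost, which totals $O(d^6\log^3(N+p))$. Appendix A.3 proves the bit bound. □

## 4 FROM RESIDUALS TO COORDINATES

Define the *tie size* $\tau$ to be $1$ if a single order of the bidders breaks all ties between positive bids. Otherwise, let $\tau$ be the largest number of equal positive bids on one good. Always $\tau\le n$.

**Theorem 4.1 (Error Bound).** *For $0<\delta\le1/2$, every δ-approximate equilibrium $\theta$ satisfies*

$$\|\theta-\theta^\star\|_\infty\le4\sigma^{-3}\,\delta^{1/2^{\tau-1}}.$$

*Proof.* Put $a_i=\theta_i^\star-\theta_i\ge0$. For $e=(i,j)$, let $R_e(\theta)=\prod_{k\succ_ji}(1-\theta_k)$, and define

$$D_e=R_e(\theta)-R_e(\theta^\star),\qquad D_e'=(1-\theta_i)R_e(\theta)-(1-\theta_i^\star)R_e(\theta^\star).$$

Then $0\le D_e\le1$, with $D_e=0$ for a first bid, and $D_e'=D_{e^+}$ when $e^+$ exists. Moreover,

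$$D_e'=R_e(\theta)a_i+(1-\theta_i^\star)D_e\ \ge\ R_e(\theta)a_i\ \ge\ D_ea_i.\tag{7}$$

The payment differences $\Delta_i=P_i(\theta^\star)-P_i(\theta)$ satisfy

$$\Delta_i=\sum_{e:i(e)=i}b_e(D_e'-D_e)=a_ic_i(\theta)-\theta_i^\star\sum_{e:i(e)=i}b_eD_e.\tag{8}$$

If $\theta_i<1-\delta$, then $\Delta_i\le\delta B_i$. Otherwise $a_i\le\delta$, and $\Delta_i\le\delta\sum_jb_{ij}$. By normalization, $\sum_{i\in S}\Delta_i\le\delta$ for every set $S$ of bidders. Also $\sum_i\Delta_i=\sum_e(b_e-b_{e^+})D_e'$ is a sum of nonnegative terms. Consequently,

$$\Delta_i\ge-\delta\ \text{ for all }i,\qquad D_e'\le\delta/\sigma\ \text{ whenever }b_e>b_{e^+}.\tag{9}$$

We next show that every $e\in E$ satisfies

$$D_e'\le2\sigma^{-2}\delta^{1/2^{\tau-1}}.\tag{10}$$

*Arbitrary priorities.* Equation (2) gives $\theta_i^\star\ge\sigma$. So (8) and (9) imply $a_{i(e)}\ge\sigma^2D_e-\delta$, and (7) yields

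$$D_e\le\sigma^{-1}\sqrt{D_e'+\delta}.$$

Suppose $e$ is followed on its good by exactly $t$ equal bids. We claim $D_e'\le2\sigma^{-2}\delta^{1/2^t}$. For $t=0$, use (9). For $t\ge1$, induction gives

$$D_e'=D_{e^+}\le\sigma^{-1}\big(3\sigma^{-2}\delta^{1/2^{t-1}}\big)^{1/2}\le2\sigma^{-2}\delta^{1/2^t}.$$

This proves (10) when there is no common order.

*A common order.* Number the bidders so that smaller indices win ties. By (9), we may assume $b_e=b_{e^+}$. For $S=\{1,\dots,i(e)\}$,

$$\delta\ge\sum_{i\in S}\Delta_i=\sum_{g\in E}D_g'\big(b_g\mathbf 1[i(g)\in S]-b_{g^+}\mathbf 1[i(g^+)\in S]\big).$$

A negative term requires $i(g)>i(g^+)$, and hence $b_g>b_{g^+}$. By (9), the negative terms sum to at least $-\delta/\sigma$. The term $g=e$ is at least $\sigma D_e'$. Thus $D_e'\le2\delta/\sigma^2$, which is (10).

Finally, if $\theta_i\ge1-\delta$, then $a_i\le\delta$. Otherwise $c_i(\theta)\ge P_i(\theta)\ge\sigma/2$, so some bid $e$ of bidder $i$ has $R_e(\theta)\ge\sigma/2$. Then (7) gives $a_i\le2D_e'/\sigma$, and (10) completes the proof. □

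*Proof of Theorem 1.1(b).* Choose an integer $L=O(N)$ with $2^L\ge4\sigma^{-3}$. Run part (a) with precision $p'=2^{\tau-1}(p+L)$. Theorem 4.1 bounds the coordinate error by $2^{-p}$, and $\log(N+p')=O(n+\log(N+p))$. □

The rounded algorithm does this in $2^\tau p\cdot\mathrm{poly}(N,\log p)$ bit operations. This is polynomial in $N$ and $p$ whenever $\tau=O(\log N)$, which includes lexicographic tie-breaking. The exponent in Theorem 4.1 cannot be improved.

**Proposition 4.2 (Sharpness).** *For every $k\ge2$, some market with $k$ bidders and unit bids and budgets, before rescaling, has the following property. For each $0<\delta<1$, it has a δ-approximate equilibrium with coordinate error at least $\delta^{1/2^{k-1}}/k$.*

*Proof.* There are $k$ goods. Good $t$ ranks bidder $t$ first, followed by the others in increasing order. Then $\theta^\star=\mathbf 1$. Let $\theta$ be the exact equilibrium after $B_1$ is lowered to $1-\delta$. It is a δ-approximate equilibrium of the original market.

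Write $y=\mathbf 1-\theta$ and $Y_t=y_1\cdots y_t$. Total spending is $k(1-Y_k)\le k-\delta$, so $kY_k\ge\delta$. For $t\ge2$, bidders $1,\dots,t-1$ precede $t$ on every good except her own. Hence $1\le c_t\le1+kY_{t-1}$, and (2) gives $y_t\le kY_{t-1}$. Multiplying by $kY_{t-1}$ yields

$$kY_t\le(kY_{t-1})^2.\tag{11}$$

Therefore $\delta\le(ky_1)^{2^{k-1}}$. □

**Optimality in the Precision.** Fix a market with an irrational equilibrium coordinate (Chen et al., 2021). That coordinate is algebraic. By Theorem 4.1 and Liouville's inequality, every rational $2^{-p}$-approximate equilibrium has $\Omega(p)$ bits. Writing it takes $\Omega(p)$ bit operations. Producing it takes $\Omega(\log p)$ arithmetic operations, since one operation increases bit length by at most a constant factor.

## 5 THE COMPLEXITY OF THE EXACT EQUILIBRIUM

**Theorem 5.1 (Equivalence to PosSLP).** *The following problems are polynomial-time Turing equivalent:*

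1. *PosSLP;*
2. *given a market, a bidder $i$, and a rational $q$, decide whether $\theta_i^\star<q$;*
3. *given a market and $p$ in unary, output a rational vector within $2^{-p}$ of $\theta^\star$ in $\ell_\infty$;*
4. *given a market, output a rational vector within $1/3$ of $\theta^\star$ in $\ell_\infty$.*

*Problem 2 remains PosSLP-hard for $q=1$ and markets with no tied positive bids.*

*Proof.* Problem 4 reduces to 3, and 3 reduces to 2 by binary search. Appendix B reduces 1 to 4 and proves the last statement. It remains to reduce 2 to 1.

We use the following quantifier-elimination bound (Basu et al., 2006, Chapter 14). Consider an existential formula over the reals with $n$ quantified variables and one free variable, whose integer polynomials have degree at most $D\ge2$ and $L$-bit coefficients. It is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(n)}$ and coefficients of $LD^{O(n)}$ bits.

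The equilibrium conditions define the singleton $\{\theta_i^\star-q\}$ by such a formula, with $D=n+1$. So $\theta_i^\star-q$ is a root of a nonzero polynomial in the quantifier-free formula. Cauchy's root bound gives an integer $C$, polynomial in the input length, such that either $\theta_i^\star=q$ or $|\theta_i^\star-q|\ge g:=2^{-2^C}$.

Apply Theorem 1.1(b) with $p=2^C+2$. Then $\theta_i^\star<q$ if and only if $\theta_i<q-g/2$. The computation uses polynomially many arithmetic operations. To simulate it, store each numerator and denominator as a gate of one growing straight-line program, and answer comparisons with PosSLP queries. □

## 6 CONCLUSION

Hybrid interpolation computes $p$ bits of a first-price throttling equilibrium with an operation count polylogarithmic in $p$. The error bound and the PosSLP equivalence show when coordinate accuracy is also available in polynomial bit complexity. We have not optimized the dependence on $d$, and positive-tree continuation may be faster at low precision. Our lifting is specific to single-slot auctions, so the corresponding results for position and matroid auctions remain open.

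## A THE NEWTON STEP AND ITS BIT COMPLEXITY

**Roadmap.** Section A.1 bounds the effect of relative changes in the weights. Section A.2 uses this to prove Lemma 3.3, and Section A.3 adds rounding. Appendix B contains the hardness reduction.

### A.1 Relative Perturbations

Let column $k$ of $J\in\mathbb R^{A\times A}$ be the transfer $\sum_lw_{kl}(u_k-u_l)$, where $l$ ranges over $(A\cup\{0\})\setminus\{k\}$ and $w_{k0}>0$. Then $J$ has positive diagonal and nonpositive off-diagonal entries, and is strictly column diagonally dominant. Hence $\det J>0$ and $J^{-1}\ge0$ (Berman & Plemmons, 1994).

The next lemma is a differential form of the positivity used by Anonymous (2026), in the spirit of O'Cinneide (1993). Absolute values of vectors are coordinatewise.

**Lemma A.1.** *Suppose $v>0$ and $Jv\ge0$. Let $\Delta$ have columns $\sum_lw'_{kl}(u_k-u_l)$ with $|w'_{kl}|\le\eta w_{kl}$. If $|y|\le v$, then $|J^{-1}\Delta y|\le2d\eta v$.*

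*Proof.* Fix $r=Jv$ and an index $k$. Regard $v=J^{-1}r$ as a function of the weights of column $k$. Cramer's rule gives $v_i=\alpha/\beta$, where $\beta=\det J$ and both $\alpha$ and $\beta$ are affine in those weights. Both are nonnegative whenever the weights are positive, so all their coefficients are nonnegative. Therefore

$$\sum_lw_{kl}\left|\frac{\partial v_i}{\partial w_{kl}}\right|\le\frac1\beta\sum_lw_{kl}\frac{\partial\alpha}{\partial w_{kl}}+\frac\alpha{\beta^2}\sum_lw_{kl}\frac{\partial\beta}{\partial w_{kl}}\le2v_i.$$

On the other hand, $\partial v/\partial w_{kl}=-v_kJ^{-1}(u_k-u_l)$. Summing over $k$ gives

$$|J^{-1}\Delta y|\le\eta\sum_{k,l}w_{kl}v_k\,|J^{-1}(u_k-u_l)|\le2d\eta v.\qquad\square$$

### A.2 Proof of Lemma 3.3

**The Jacobian.** Let $J(z)$ be the Jacobian of the polynomial $f$. It has the form of Section A.1, with weights toward $V\setminus A$ absorbed into $w_{k0}\ge\mu$. By (4), its absolute row sums are at most $2\sum_eb_e+\mu\le3$. Since $f$ has degree at most two,

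$$f(z)-f(z')=J\big(\tfrac{z+z'}2\big)(z-z').\tag{12}$$

Each weight $w(z)$ is a nonnegative combination of $1$ and the factors $x_v+z_v$ and $1-x_v-z_v$, taken over coordinates whose current cell is fine. Across a fine cell, each such factor changes by a ratio of at most $1+h$. Thus, for $z,z',z''\in Z$,

$$|z_v-z_v'|\le\eta(a_v'-a_v)\text{ for all }v\quad\Longrightarrow\quad|w(z)-w(z')|\le\eta h\,w(z'').\tag{13}$$

**The Target.** For $z\in Z$, the vector $g(z)=J(z/2)^{-1}r$ is positive. Let $t(z)$ be the largest $t\le1$ with $t\,g(z)\in Z$, namely $t(z)=1/\max\{1,\max_\ell\ell\cdot g(z)\}$. The map $z\mapsto t(z)g(z)$ is a continuous self-map of $Z$, so it has a fixed point $z^\dagger>0$ by Brouwer's theorem. Put $t^\dagger=t(z^\dagger)$ and $\bar J=J(z^\dagger/2)$. By (12),

$$f(z^\dagger)=\bar Jz^\dagger=t^\dagger r,$$

and either $t^\dagger=1$ or a wall is tight at $z^\dagger$.

Use the norm $\|y\|=\max_v|y_v|/z_v^\dagger$ and its operator norm. Apply Lemma A.1 to $\bar J$ and $z^\dagger$, using (13), $z_v^\dagger\le a_v'-a_v$, and $2dh=1/50$. For $z,z'\in Z$ this gives

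$$\|\bar J^{-1}(J(z)-J(z'))\|\le\tfrac1{50}\min\{1,\|z-z'\|\}.\tag{14}$$

Taking $z'=z^\dagger/2$ and summing a Neumann series yields

$$\|J(z)^{-1}\bar J-I\|\le\tfrac1{49}.\tag{15}$$

**The Iteration.** From $z\in Z$, form the line

$$y(t)=z+J(z)^{-1}(tr-f(z)).$$

Choose the largest $t\le1$ for which $y(t)$ respects all walls, and move to $y(t)$. The line has a positive direction, so a ratio test finds this $t$. By construction, either $t=1$ or a wall is exactly tight. The step costs $O(d^3)$ operations.

Suppose $\|z-z^\dagger\|\le\eta\le1$. By (12),

$$y(t^\dagger)-z^\dagger=J(z)^{-1}\Big[J\big(\tfrac{z+z^\dagger}2\big)-J(z)\Big](z^\dagger-z).$$

By (14) and (15), this vector has norm at most $\frac{50}{49}\cdot\frac\eta{100}\cdot\eta=\eta^2/98=:\beta$. Next,

$$y(t)=y(t^\dagger)+(t/t^\dagger-1)\,q,\qquad q=J(z)^{-1}\bar Jz^\dagger,$$

and (15) gives $\frac{48}{49}z^\dagger\le q\le\frac{50}{49}z^\dagger$.

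For $t=(1-2\beta)t^\dagger$ we have $y(t)\le z^\dagger$, so this value is allowed. For $t>(1+2\beta)t^\dagger$ we have $t>t^\dagger$ and $y(t)>z^\dagger$, which violates the constraint that is tight at the target. The chosen value therefore satisfies $|t/t^\dagger-1|\le2\beta$, and

$$\|y(t)-z^\dagger\|\le4\beta\le\eta^2/8.\tag{16}$$

In particular $t>0$ and $y(t)>0$, so $y(t)\in Z$. The map $f$ is $3$-Lipschitz in $\ell_\infty$, and $z^\dagger\le\mathbf 1$. Hence

$$\|f(y(t))-tr\|_\infty\le3\cdot4\beta+2\beta\|f(z^\dagger)\|_\infty\le18\beta\le\eta^2.\tag{17}$$

Start from $z=0$, where $\eta=1$. By (16), the error after $k\ge1$ steps is at most $2^{-2^k}$. After $\lceil\log_2\log_2(1/\zeta)\rceil$ steps it is at most $\zeta$. By (17), one further step gives the required pair. □

### A.3 Rounding

Let $Q=\lceil\log_2(1/\zeta)\rceil+4=O(N+p)$. We make two changes to the algorithm.

First, after every Newton step of a call except the last, round each coordinate down to $Q$ significant binary digits. The point stays in $Z$ and moves by at most $2^{2-Q}\le\zeta/4$ in the weighted norm. The error recursion becomes $\eta\mapsto\eta^2/8+\zeta/4$, so the error after $k\ge1$ steps is at most $\max\{2^{-2^k},\zeta\}$. The last step is exact, and Lemma 3.3 holds unchanged.

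Second, after every call with $t<1$ in a sweep, round each $x_v$ up to a multiple of $2^{-Q}$ and cap it at $1-\varepsilon$. The point still never decreases, so the bound on the number of calls is unchanged. The continuous map $\widetilde F$ is $3$-Lipschitz in $\ell_\infty$, so this rounding changes it by at most $\zeta$. The drift is now at most $3\zeta$ per call, for a total of at most $\xi$. Thus Lemma 3.4 also holds.

Call a rational *short* if it has $p\cdot\mathrm{poly}(N)$ bits. The data, the tolerances, and the points $x$ at which calls begin are short. So are the grid points, which have $O(M\log(d+1))$ bits. A Newton step evaluates quadratic polynomials, solves linear systems of dimension at most $d$, and performs a ratio test. On short inputs, fraction-free elimination keeps all its intermediate values short.

In particular, the first iterate of every call is short. By (16), later iterates lie within a constant factor of it in each coordinate. Once rounded to $Q$ significant digits, they are uniformly short. The test (3) also involves only short numbers. With fast integer arithmetic, each operation costs $p\cdot\mathrm{poly}(N,\log p)$ bit operations. There are $\mathrm{poly}(N,\log p)$ operations, which proves the bit bound in Theorem 1.1(a). □

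## B POSSLP-HARDNESS

We do not rescale the markets in this appendix, and we write $y=\mathbf 1-\theta^\star$. Fix a straight-line program with output $a$. Replacing $a$ by $2a-1$, we may assume $a\ne0$.

### B.1 A Monotone Circuit

We construct a layered circuit whose layer $0$ is a single node of value $1$. Each later layer consists entirely of *sum* nodes or entirely of *square* nodes. A sum node adds one or two, possibly identical, nodes of the previous layer. A square node squares one such node.

Represent every program value $z$ computed so far by two nodes with $z^+-z^-=Cz$, where $C>0$ is common to all values. The first layer represents $1$ by $(2,1)$. An addition or subtraction takes one sum layer. A multiplication takes three layers, by the identity

$$2(z^+-z^-)(w^+-w^-)=\big[(z^++w^+)^2+(z^-+w^-)^2\big]-\big[(z^++w^-)^2+(z^-+w^+)^2\big].$$

In the same three layers, multiply every earlier value by $1$, so that the common factor becomes $2C^2$.

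The circuit has polynomial size and some depth $D$. All its values are integers in $[1,2^{2^D}]$. Its last layer contains nodes $U$ and $W$ such that $\mathrm{val}(U)-\mathrm{val}(W)$ is nonzero and has the sign of $a$.

### B.2 Simulation by Bidders

Prepend a *seed* node followed by a chain of $D+2$ square nodes, the last of which serves as layer $0$. Let $\Gamma$ be the total number of nodes, and put $\omega=1/(2\Gamma)$. Create a bidder for every node and a helper $v'$ for every square node $v$. All of them have budget $1$. Create the following goods, on which unlisted bidders bid zero.

- For each wire from $u$ into a sum node $v$, a good with order $u\succ v$ and both bids equal to $\omega$.
- For each square node $v$ with input $u$, a good with order $u\succ v'\succ v$ and all three bids equal to $\omega$.
- For each bidder, a private good. Its bid is chosen so that her bids on the goods where she ranks first total $1$, or $2$ for the seed.

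There are fewer than $2\Gamma$ wires, so the private bids are positive. Let $\psi(g)=g/(1+g)$. Equation (2) gives $y_{\rm seed}=1/2$ and

$$y_v=\psi\Big(\omega\sum_{u\to v}y_u\Big)\ \text{ (sum)},\qquad y_v=\psi\big(\omega y_u\,\psi(\omega y_u)\big)\ \text{ (square)}.$$

For $0\le g\le1$ we have $\max\{g/2,\,ge^{-g}\}\le\psi(g)\le g$. A square node therefore satisfies $\omega^2y_u^2/4\le y_v\le\omega^2y_u^2$. Let $\kappa_0$ be the value of $y$ at the end of the chain. Iterating these bounds gives

$$\kappa_0\le2^{-2^{D+2}},\qquad\omega^2\kappa_0\ge(\omega^2/8)^{2^{D+2}}.$$

Define $\kappa_l=\omega\kappa_{l-1}$ if layer $l$ consists of sums, and $\kappa_l=\omega^2\kappa_{l-1}^2$ otherwise. In both cases $\omega^2\kappa_l\ge(\omega^2\kappa_{l-1})^2$, so

$$\kappa_D\ge(\omega^2/8)^{2^{2D+2}}.\tag{18}$$

For $v$ in layer $l$, put $\hat y_v=\kappa_l\,\mathrm{val}(v)$. These numbers obey the recursions for $y$ with $\psi$ replaced by the identity. By induction, $y_v\le\hat y_v\le\kappa_0$, and every argument of $\psi$ after layer $0$ is at most $\kappa_0$. Each layer thus at most doubles the error $\ln(\hat y_v/y_v)$ and adds $2\kappa_0$. In layer $D$ this error is at most $2^{D+1}\kappa_0$, so

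$$|y_v-\hat y_v|\le\kappa_D\,2^{2^D}\,2^{D+1}\,2^{-2^{D+2}}\le\kappa_D/4.$$

Hence $\Delta:=y_U-y_W$ has the sign of $a$, and $|\Delta|\ge\kappa_D/2$.

### B.3 Subtraction from Budget Balance

Conditional payments are nondecreasing in $y$, so they cannot subtract $y_W$ directly. Budget balance supplies the negative sign.

Let $b_j$ be the common positive bid on good $j$, and put $L_j=b_j\prod_{i:b_{ij}>0}y_i$. The revenue from good $j$ is $b_j-L_j$. Every bidder has $c_i\ge1$ and so spends exactly $1$. The sum $\sum_jb_j$ exceeds the number of bidders by one. Therefore $\sum_jL_j=1$. The private goods of $U$ and $W$ have $b_j=1$, and they contribute $y_U$ and $y_W$ to this sum.

Add a bidder $z$ with budget $3/2$, ranked after all existing positive bids. She bids $1$ on the private good of $U$, zero on that of $W$, and $b_j/2$ on every other good. She also bids $1$ on a new *link* good. The earlier bidders' equations are unchanged, and

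$$c_z=1+y_U+\tfrac12(1-y_U-y_W)=\tfrac12(3+\Delta).$$

Thus $y_z=0$ if $a<0$, whereas $y_z=\Delta/(3+\Delta)\ge\kappa_D/8$ if $a>0$. So deciding whether $\theta_z^\star<1$ is PosSLP-hard.

So far, the positive bids on all goods follow one topological order of the bidders. Multiplying the bids and budget of the $i$-th bidder in that order by $2^{-i}$ removes all ties and preserves (2). This proves the last statement of Theorem 5.1.

### B.4 Amplification

Return to the market before ties were removed. By (18), we can choose a polynomially bounded $k\ge3$ with $2^{-2^{k-2}}<\kappa_D/16$. Add the market of Proposition 4.2 on new bidders $1,\dots,k$, with two changes:

- the budget of bidder $2$ and all bids on good $2$ are lowered to $\beta=1/(8k)$;
- bidder $1$ also bids $1$ on the link good, ranked behind $z$.

The value of $y_z$ is unaffected. If $a<0$, then $y_z=0$, and full participation satisfies (2) for all the new bidders. By uniqueness, $\theta_2^\star=1$.

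Now let $a>0$, and suppose that $y_1\le1/(2k)$. Summing the new bidders' budget constraints gives

$$(k-1+\beta)(1-Y_k)+(1-y_1)y_z\le k-1+\beta,$$

so $kY_k\ge y_z/2\ge\kappa_D/16$. However, (11) still holds for $t\ge3$, and $kY_2\le ky_1\le1/2$. Hence $kY_k\le2^{-2^{k-2}}$, contradicting the choice of $k$.

Therefore $y_1>1/(2k)$. Bidder $2$ directly follows bidder $1$ on good $1$, so $c_2\ge y_1$ and $\theta_2^\star\le2k\beta=1/4$. An estimate with error at most $1/3$ distinguishes $\theta_2^\star=1$ from $\theta_2^\star\le1/4$, and so decides PosSLP. This completes the proof of Theorem 5.1. □
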